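\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\Lip}{\mathrm{Lip}(1)}

\begin{document}

\title{A Short Proof of the Minimax Bounds for Estimating\\ the Wasserstein Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Liang's minimax bounds for estimating the Wasserstein-$1$ distance between two H\"older densities on $[0,1]^d$. The lower bound uses a radial vector field, Cauchy's estimate and the Fej\'er kernel. The upper bound uses Bessel's inequality for Legendre polynomials. We obtain the whole theorem for $d\ge3$, and its lower bound for every $d\geq2$. For $d=2$ our upper bound exceeds the stated one by a factor $\sqrt{\log n}$; the original argument loses a factor $\log n$ in that case.
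\end{abstract}

\section{Introduction}

This note concerns how accurately the Wasserstein-$1$ distance $W(\mu,\nu)$ can be estimated from data. One observes two independent i.i.d.\ samples, $X_1,\dots,X_m\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$. The two measures belong to the class $\cG_\beta$ of distributions on $\Omega=[0,1]^d$ with $\beta$-H\"older densities. By symmetry we take $n\le m$, so that $n=n\wedge m$, and we write
\begin{align}
\cR_{m,n}:=\inf_{\widetilde T}\sup_{\mu,\nu\in\cG_\beta}\E\,|\widetilde T-W(\mu,\nu)|,
\qquad r:=\frac{\beta+1}{2\beta+d}.
\end{align}
The main theorem of \citet{liang-a} states that, for $d\geq 2$,
\begin{align}
\label{eq:liang}
\frac{\log\log n}{\log n}\,n^{-r}\lesssim\cR_{m,n}\lesssim n^{-r}.
\end{align}
For $d\ge3$, the rate for estimating the measure $\nu$ itself under $W$ is also $n^{-r}$ \citep{nwb}. The distance is therefore almost as hard to estimate as the measures are.

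Liang's lower bound follows the moment matching method of \citet{lns}; see also \citet{cailow}. It replaces $W$ by a Besov norm, quotes an existence theorem for two priors, bounds the total variation between the two mixtures by an $L^2$ expansion, and ends with a testing and concentration argument. The first step is delicate, because the Besov embeddings hold only up to constants while the argument uses an equality. The revised version \citep{liang-b} treats Besov metrics instead.

For measures without smoothness constraints, \citet{nwr} prove the lower bound $(n\log n)^{-1/d}$ by a random embedding of a discrete testing problem. The closest recent work is that of \citet[Proposition~2.1]{low}. They give a general lower bound for functionals comparable to an $\ell_1$ norm, and apply it to transport between pairs of atoms. They avoid the testing and concentration step by truncating the estimator and comparing means. Their proposition rests on two further lemmas, one for the priors and one for the total variation between the mixtures.

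We keep moment matching, Liang's telescoping over coordinates, and the comparison of means used by Leung, Okada and Wong. Each remaining ingredient becomes a computation of a few lines.
\begin{itemize}
\item We perturb the uniform density by divergences of radial vector fields. Then $W$ is exactly an $\ell_1$ norm, as it is for pairs of atoms, and no wavelets or Besov spaces are needed.
\item We never form the mixture densities. The mean of a bounded estimator is a polynomial in each parameter, and Cauchy's estimate shows that its high coefficients are negligible.
\item The priors are given by a formula, the Fej\'er kernel times $1\pm\cos 2Ku$. This classical device of Fourier analysis replaces the Hahn--Banach theorem and Bernstein's theorem on the approximation of $|t|$.
\item In the upper bound, one application of Cauchy--Schwarz in the Legendre basis replaces the multiresolution analysis. It needs no boundary correction.
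\end{itemize}
There is one assertion in \eqref{eq:liang} that we do not prove, namely the upper bound without a logarithm when $d=2$. The original argument does not prove it either; see Remark~\ref{rem:plane}.

\subsection{Preliminaries}

Let $\beta\ge0$ and $s=\lfloor\beta\rfloor$. The H\"older ball $\sC^\beta(M)$ consists of the functions $f$ on $\Omega$ with
\begin{align}
\max_{|\alpha|\le s}\sup_x|D^\alpha f(x)|+\max_{|\alpha|=s}\sup_{x\ne y}\frac{|D^\alpha f(x)-D^\alpha f(y)|}{\|x-y\|^{\beta-s}}\le M,
\end{align}
and $\cG_\beta$ is the set of probability measures $\nu$ whose density $\rho_\nu$ lies in $\sC^\beta(M)$. We assume $M>1$, since otherwise $\cG_\beta$ has at most one element. All constants, including those in $\lesssim$ and $\asymp$, depend only on $d,\beta,M$.

Let $\Lip$ be the set of $1$-Lipschitz functions for the Euclidean norm. Kantorovich--Rubinstein duality \citep[Theorem~1.14]{villani} says that
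\begin{align}
\label{eq:KR}
W(\mu,\nu)=\|\rho_\mu-\rho_\nu\|_*,\qquad\text{where}\quad \|w\|_*:=\sup_{f\in\Lip}\int_\Omega fw\quad\text{for }\int_\Omega w=0.
\end{align}
For the bias in the upper bound we use Jackson's theorem on the cube (\citealp[Chapter~5]{timan}; see also \citealp{bbl}): if $\rho\in\sC^\beta(M)$ and $L\ge1$, then some polynomial $P$ of degree at most $L$ in each variable satisfies
\begin{align}
\label{eq:jackson}
\sup_\Omega|\rho-P|\lesssim L^{-\beta}.
\end{align}
For $\beta=0$ one takes $P=0$.

\section{Rates for Estimating the Wasserstein Metric}

\begin{theorem}[Minimax Bounds]
\label{thm:main}
Let $d\ge2$, $\beta\ge0$, $M>1$ and $m\ge n\ge3$. Then
\begin{align}
\frac{(\log n)^r}{\log n}\,n^{-r}\;\lesssim\;\cR_{m,n}\;\lesssim\;
\begin{cases}
n^{-r},& d\ge3,\\
n^{-r}\sqrt{\log n},& d=2.
\end{cases}
\end{align}
The lower bound holds even when $\mu$ is known to be uniform.
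\end{theorem}

Since $(\log n)^r\gtrsim\log\log n$, this lower bound implies the one in \eqref{eq:liang}. The same power of the logarithm, with $r=1/d$, appears in \citet[Section~3.1]{low} for unrestricted measures.

\begin{remark}
\label{rem:plane}
Let $d=2$, so that $r=1/2$. \citet[Section~2.2]{liang-a} bounds the stochastic error by $n^{-1/2}\sum_{j=0}^J2^{j(d/2-1)}$ and replaces this sum by its last term. In the plane the $J+1\asymp\log n$ terms are all equal, so the argument gives $n^{-1/2}\log n$. The theorem in \citet{liang-b} excludes this case, as it requires the smoothness of the test functions to be below $d/2$.

Some loss is inherent in that estimator. For $\beta=0$ and Haar wavelets it is built from histograms with $\asymp n$ cells, which lie within $O(n^{-1/2})$ of the empirical measures in $W$. When $m=n$ and both measures are uniform, the expected distance between the empirical measures has order $\sqrt{\log n/n}$ \citep{akt}, and hence so does the risk. We do not know whether another estimator attains $n^{-1/2}$.

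Liang's conclusion that plug-in estimation is optimal up to a factor $\log\log n/\log n$ does remain true in the plane. In Step~1 below, take $h=1$ and $\theta\in\{0,n^{-1/2}\}$. The two values of $W$ differ by $\kappa\varepsilon n^{-1/2}$, and the $\chi^2$ divergence between the laws of the data is at most $(1+1/n)^n-1<2$. The two-point bound \citep[Theorem~2.2]{tsybakov} gives $\cR_{m,n}\gtrsim n^{-1/2}$, which is within $\sqrt{\log n}$ of our upper bound.
\end{remark}

\subsection{Proof of the Lower Bound}

Let $\mu$ be uniform. The value of $m$ plays no role below. We may assume that $n$ is large, because the minimax risk is nonincreasing in $n$.

\paragraph{Step 1: a family on which $W$ is an $\ell_1$ norm.}
Fix a smooth function $b\ge0$ with compact support in $\{0<\|x\|<1/2\}$ and with $\kappa:=\int b>0$. Put
\[
g(x):=-\operatorname{div}\Big(b(x)\frac{x}{\|x\|}\Big),
\]
and normalize $b$ so that $|g|\le1$. Then $\int g=0$. For $f\in\Lip$, integration by parts gives
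\begin{align}
\label{eq:cone}
\int fg=\int b(x)\,\nabla f(x)\cdot\frac{x}{\|x\|}\,dx\in[-\kappa,\kappa],
\end{align}
and the cone $f_0(x):=\min(\|x\|-\frac12,0)$ attains the value $\kappa$.

Divide $\Omega$ into $N=h^{-d}$ cubes of side $h$ with centers $x_1,\dots,x_N$. For $\theta\in[-1,1]^N$, let $\nu_\theta$ have density
\[
\rho_\theta:=1+\sum_{k=1}^N\theta_kg_k,\qquad g_k(x):=\varepsilon h^\beta g\Big(\frac{x-x_k}{h}\Big).
\]
The $g_k$ have disjoint supports, so the derivatives of $\rho_\theta-1$ of order $j\le s+1$ are $O(\varepsilon h^{\beta-j})$. For $|\alpha|=s$ it follows that
\[
|D^\alpha\rho_\theta(x)-D^\alpha\rho_\theta(y)|\lesssim\varepsilon h^{\beta-s}\min(1,\|x-y\|/h)\le\varepsilon\|x-y\|^{\beta-s}.
\]
Thus the H\"older norm of $\rho_\theta$ is $1+O(\varepsilon)$. We fix $\varepsilon\in(0,1)$ so small that $\nu_\theta\in\cG_\beta$ for all $h$ and $\theta$. Then
\begin{align}
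\label{eq:exact}
W(\mu,\nu_\theta)=\kappa\varepsilon h^{\beta+1}F(\theta),\qquad F(\theta):=\frac1N\sum_{k=1}^N|\theta_k|.
\end{align}
Indeed, rescaling \eqref{eq:cone} gives $|\int fg_k|\le\kappa\varepsilon h^{\beta+1+d}$ for $f\in\Lip$, which proves ``$\le$''. Equality is attained by $f(x)=\sum_k\operatorname{sign}(\theta_k)\,hf_0((x-x_k)/h)$. This function is $1$-Lipschitz, because each cone vanishes outside the interior of its own cube.

Now choose $1/h=\lceil(n/\log n)^{1/(2\beta+d)}\rceil$, so that
\begin{align}
\label{eq:h}
h^{\beta+1}\asymp\Big(\frac{\log n}{n}\Big)^r,\qquad \int g_k^2\le h^{2\beta+d}\le\frac{\log n}{n},\qquad N\le n.
\end{align}
By \eqref{eq:exact}, it suffices to show that every estimator $T$ has
\[
R:=\sup_\theta\E_\theta|T-F(\theta)|\gtrsim\frac1{\log n}.
\]
Since $0\le F\le1$, we may assume $0\le T\le1$. The mean $\psi(\theta):=\E_\theta T$ satisfies $|\psi-F|\le R$.

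\paragraph{Step 2: the mean has nearly logarithmic degree in each coordinate.}
Fix all coordinates of $\theta$ except $\theta_k=t$, and let $\E^0$ denote expectation at $t=0$. Because the supports are disjoint, passing from $0$ to $t$ multiplies the density by $1+tg_k$. As a function of $t$, the mean $\psi$ is therefore the polynomial
\[
p(t)=\E^0\Big[T\prod_{i=1}^n\big(1+tg_k(Y_i)\big)\Big]=:\sum_lc_lt^l.
\]
We have $\E^0g_k(Y_1)=\int g_k=0$ and $\E^0g_k(Y_1)^2=\int g_k^2$. For complex $t$ with $|t|=2$, Cauchy--Schwarz and \eqref{eq:h} give
\[
|p(t)|^2\le\big(\E^0|1+tg_k(Y_1)|^2\big)^n=\Big(1+4\int g_k^2\Big)^n\le n^4.
\]
By Cauchy's estimate, $|c_l|\le n^22^{-l}$. With $K:=\lceil2\log_2n\rceil$ we get
\begin{align}
\label{eq:tail}
\sum_{l>2K}|c_l|\le n^24^{-K}\le n^{-2}.
\end{align}

\paragraph{Step 3: two explicit priors.}
Put $w_j:=1-|j|/K$ for $|j|<K$, so that $\sum_jw_j=K$. Consider the Fej\'er kernel and its modulation,
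\[
\Phi(u):=\sum_{|j|<K}w_j\cos ju=\frac{\sin^2(Ku/2)}{K\sin^2(u/2)},\qquad
S(u):=\Phi(u)\cos2Ku=\sum_{|j|<K}w_j\cos\big((2K+j)u\big).
\]
We have $|S|\le\Phi$, and all frequencies of $S$ lie strictly between $K$ and $3K$. Hence $(\Phi+S)/2\pi$ and $(\Phi-S)/2\pi$ are even probability densities on $[-\pi,\pi]$. Let $q_0$ and $q_1$ be the respective laws of $t=\sin(u/2)$.

These laws have the same moments up to order $2K$. Their odd moments vanish, and for $l\le K$ the function $t^{2l}=((1-\cos u)/2)^l$ has frequencies at most $K$, so it is orthogonal to $S$. On the other hand, for every integer $l$,
\[
\int_{-\pi}^\pi|\sin(u/2)|\cos lu\,du=\int_0^\pi\Big[\sin\big((l+\tfrac12)u\big)-\sin\big((l-\tfrac12)u\big)\Big]du=-\frac1{l^2-1/4}.
\]
Therefore
\begin{align}
\label{eq:gap}
\int|t|\,d(q_1-q_0)=\frac1\pi\sum_{|j|<K}\frac{w_j}{(2K+j)^2-1/4}\ge\frac1{9\pi K}.
\end{align}

\paragraph{Step 4: conclusion.}
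Pass from $q_0^{\otimes N}$ to $q_1^{\otimes N}$ by changing the law of one coordinate at a time. By the matching moments and \eqref{eq:tail}, each change moves the integral of $\psi$ by at most $2n^{-2}$. Using \eqref{eq:gap}, $|\psi-F|\le R$ and $N\le n$, we obtain
\[
\frac1{9\pi K}\le\int F\,d\big(q_1^{\otimes N}-q_0^{\otimes N}\big)\le2R+\int\psi\,d\big(q_1^{\otimes N}-q_0^{\otimes N}\big)\le2R+\frac2n.
\]
Thus $R\gtrsim1/\log n$, as required. \qed

\subsection{Proof of the Upper Bound}

We bound $\|\cdot\|_*$ by a negative Sobolev norm. This idea is familiar for Fourier series (\citealp{bl}; \citealp[Chapter~2]{cnwr}), and Jacobi operators appear in the matching problem in \citet{zhu}. We use Legendre polynomials because they approximate nonperiodic densities of every smoothness.

Let $\ell_0=1,\ell_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. They satisfy Legendre's equation $-(x(1-x)\ell_j')'=j(j+1)\ell_j$. For a multi-index $\alpha$, put
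\[
\varphi_\alpha(x):=\prod_{i=1}^d\ell_{\alpha_i}(x_i),\qquad
\lambda_\alpha:=\sum_{i=1}^d\alpha_i(\alpha_i+1)\ge|\alpha|_\infty^2.
\]
The $\varphi_\alpha$ form an orthonormal basis of $L^2(\Omega)$. Define the nonnegative bilinear form
\[
\cE(f,v):=\sum_{i=1}^d\int_\Omega x_i(1-x_i)\,\partial_if\,\partial_iv\,dx.
\]
For Lipschitz $f$, integration by parts gives $\cE(f,\varphi_\alpha)=\lambda_\alpha\langle f,\varphi_\alpha\rangle$. There are no boundary terms, since $x_i(1-x_i)$ vanishes at $x_i=0$ and $x_i=1$. In particular the functions $\varphi_\alpha/\sqrt{\lambda_\alpha}$ with $\alpha\ne0$ are orthonormal for $\cE$. Bessel's inequality then gives $\sum_\alpha\lambda_\alpha\langle f,\varphi_\alpha\rangle^2\le\cE(f,f)\le1$ for $f\in\Lip$. By Cauchy--Schwarz, every $w\in L^2(\Omega)$ with $\int w=0$ satisfies
\begin{align}
\label{eq:sobolev}
\|w\|_*^2\le\sum_{\alpha\ne0}\frac{\langle w,\varphi_\alpha\rangle^2}{|\alpha|_\infty^2}.
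\end{align}

Take $L:=\lceil n^{1/(2\beta+d)}\rceil$ and estimate $\rho_\nu$ by
\[
\widetilde\rho_\nu:=\sum_{|\alpha|_\infty\le L}\Big(\frac1n\sum_{i=1}^n\varphi_\alpha(Y_i)\Big)\varphi_\alpha,
\]
which has integral $1$. Each empirical coefficient is unbiased, and its variance is at most $M/n$ because $\rho_\nu\le M$. By \eqref{eq:jackson}, the omitted coefficients satisfy $\sum_{|\alpha|_\infty>L}\langle\rho_\nu,\varphi_\alpha\rangle^2\lesssim L^{-2\beta}$. There are $O(l^{d-1})$ multi-indices with $|\alpha|_\infty=l$, so \eqref{eq:sobolev} yields
\begin{align}
\label{eq:risk}
\E\|\widetilde\rho_\nu-\rho_\nu\|_*^2\lesssim\frac1n\sum_{l=1}^Ll^{d-3}+L^{-2\beta-2}\lesssim
\begin{cases}
n^{-2r},&d\ge3,\\
n^{-1}\log n,&d=2.
\end{cases}
\end{align}
Define $\widetilde\rho_\mu$ in the same way from $X_1,\dots,X_n$, and set $\widetilde T:=\|\widetilde\rho_\mu-\widetilde\rho_\nu\|_*$. By \eqref{eq:KR} and the triangle inequality,
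\[
|\widetilde T-W(\mu,\nu)|\le\|\widetilde\rho_\mu-\rho_\mu\|_*+\|\widetilde\rho_\nu-\rho_\nu\|_*.
\]
Taking expectations and applying \eqref{eq:risk} completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
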